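\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\xhdr}[1]{\vspace{1.7mm}\noindent{\bf #1.}}
\newcommand{\x}{\bm{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\title{One threshold fits all: Simplifying output differential privacy composition via a hybrid argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Output differential privacy (ODP) attaches a privacy cost to each output of a mechanism. Hartmann, Bindschaedler, Bentkamp and West proved that a curator may charge an adaptive analyst only for the outputs that actually occur, and still guarantee standard $(\eps,\delta)$-differential privacy for the whole interaction. We give a proof of their theorem, at full strength, that takes about half a page. We assign a score to each partial transcript and compare it with a uniformly random threshold. By the definition of ODP, round $i$ raises the probability of exceeding the threshold by at most $\delta_i$, and the theorem follows by summation. The proof needs no auxiliary lemma, no densities, no decomposition of measures and no induction over adversaries, and it applies to arbitrary measurable output spaces.
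\end{abstract}

\section{Introduction}

Differential privacy (DP) limits the influence that one record of a database can have on the result of a randomized computation. Two databases are called neighboring if they differ in one record; the precise relation plays no role in this paper.

\begin{definition}[Differential Privacy \cite{dmns06,dkmmn06}]
A mechanism $M$ is \emph{$(\eps,\delta)$-DP} if
\[
\Pr(M(\x)\in S)\le e^{\eps}\Pr(M(\x')\in S)+\delta
\]
whenever $\x,\x'$ are neighboring and $S$ is a set of outputs.
\end{definition}

Under this definition all outputs have the same price $\eps$. The \emph{output differential privacy} (ODP) of Hartmann et al.\ \cite{hbbw22} lets the price vary with the output. Their main theorem concerns an analyst who starts with a budget $(\eps_t,\delta_t)$, chooses mechanisms and privacy parameters adaptively, and pays in each round the $\eps$ of the realized output and the $\delta$ of the mechanism. It says that if the analyst never risks overdrawing the budget, then the entire interaction is $(\eps_t,\delta_t)$-DP.

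A small example shows the obstacle that a proof has to overcome. Take two $(\eps,\delta)$-DP mechanisms and switch their inputs from $\x$ to $\x'$ one at a time. Chaining the two DP inequalities gives the desired factor $e^{2\eps}$, but an additive error of $\delta+e^{\eps}\delta$ instead of $2\delta$: the factor of one step multiplies the error of the other. We avoid this by choosing intermediate quantities that already contain the factors. Consecutive quantities are then related by an additive error alone, and it makes no difference that the factors depend on the outputs.

\subsection{Our contributions}

Our contribution is a simpler proof of the ODP composition theorem (Thm.~\ref{thm:main}). The theorem itself is due to Hartmann et al.

\xhdr{One score and one threshold}
Fix an event. The score of a partial transcript is
\[
e^{\text{remaining $\eps$-budget}}\times\Pr(\text{the event occurs if we continue on the neighboring databases}).
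\]
We run the interaction on the true databases and track the probability that the score exceeds a uniform threshold in $[0,1)$. This probability starts at no more than the pure DP bound, ends at no less than the probability of the event, and grows by at most $\delta_i$ in round $i$.

\xhdr{Full strength}
The proof covers randomized adversaries, $\delta_t>0$, continuous outputs, and adaptively chosen databases, mechanisms and parameters. It relies on no earlier result about privacy. Its only analytic tool is exchanging the order of integration of non-negative functions.

\xhdr{Fewer hypotheses}
The same argument works for any measurable cost function, whereas the original proof uses that costs are constant on the cells of a countable partition. It also needs the $\delta$-budget to be respected only in expectation (Thm.~\ref{thm:general}).

\subsection{Organization of the paper}

Sec.~\ref{sec:related} reviews earlier work and the ideas we take from it. Sec.~\ref{sec:odp} states the theorem. Sec.~\ref{sec:proof} proves it and compares the proof with the alternatives. Sec.~\ref{sec:general} records the more general inequality, and Sec.~\ref{sec:conclusions} concludes. All sets and functions are taken to be measurable; Appendix~\ref{sec:meas} makes this precise.

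\section{Related work}
\label{sec:related}

That fixed privacy parameters add up under composition goes back to Dwork et al.\ \cite{dmns06,dkmmn06}. The proof by Dwork and Lei \cite{dl09} keeps $\delta$ from being inflated by capping an upper bound on a probability at $1$. Hartmann et al.\ \cite{hbbw22} extend that proof to ODP, and theirs is the only proof of the full theorem that we know of. The shortest argument we know for two mechanisms with fixed parameters on general spaces is due to Sato \cite[Prop.~2.2]{sato16}. He combines truncation with the fact that the DP inequality extends from sets to $[0,1]$-valued functions. Sato and Minamide \cite{sm24} formalize a related proof that uses Radon--Nikodym derivatives. These works are the closest to ours, and we owe two ideas to them: the cap at $1$ and the passage from sets to functions. Our random threshold is the classical layer-cake formula in probabilistic form, and it performs both steps at once.

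A second family of proofs first separates an event of probability $\delta$ from each mechanism, or simulates the mechanism by randomized response \cite{kov15}; see Steinke \cite{steinke22} for an exposition. Rogers et al.\ \cite{rruv16} and Whitehouse et al.\ \cite{wrrw23} use such reductions to construct privacy filters, which allow adaptively chosen parameters. Following a single potential through an adaptive interaction, as we do, is familiar from the supermartingale analysis of the R\'enyi filter by Feldman and Zrnic \cite{fz21}. Regehr et al.\ \cite{rhl26} develop a general theory of filters based on a Bellman equation and on remaining budgets. These filters charge for the chosen mechanism, regardless of its output.

Output-dependent costs originate in the ex-post privacy of Ligett et al.\ \cite{lnrww17}. Rogers et al.\ \cite[Lemma~5.2]{rswr23} prove an ex-post filter by a short union bound, in which the expected sum of the $\delta_i$ appears as it does in our proof. They assume, however, that the privacy loss exceeds the cost with probability at most $\delta$, which is stronger than ODP. For instance, a bit that equals $1$ with probability $1/2+\delta$ on one database and $1/2$ on all others is $(0,\delta)$-DP, but its privacy loss can be positive with probability $1/2+\delta$. Filters for other notions of output-dependent accounting are studied by Lebensold et al.\ \cite{lpb24} (pure ex-post DP), Ghazi et al.\ \cite{gkk25} (ex-post R\'enyi DP) and Taylor et al.\ \cite{tvc26} (realisation-level accounting).

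\section{Output differential privacy}
\label{sec:odp}

We recall the setting of Hartmann et al.\ and fix notation.

\begin{definition}[Output Differential Privacy \cite{hbbw22}]
\label{def:odp}
Suppose that the output set of a mechanism $M$ is divided into countably many cells $\mathcal{P}=\{P_k\}_{k\in\mathcal{K}}$ with costs $\mathcal{E}(P_k)\ge0$, and let $\delta\ge0$. Then $M$ is \emph{$(\mathcal{P},\mathcal{E},\delta)$-ODP} if
\[
\Pr(M(\x)\in S)\le\delta+\sum_{k\in\mathcal{K}}e^{\mathcal{E}(P_k)}\Pr(M(\x')\in S\cap P_k)
\]
whenever $\x,\x'$ are neighboring and $S$ is a set of outputs.
\end{definition}

We write $\mathcal{E}(a)$ for the cost of the cell containing the output $a$. The sum in the definition is then just the expectation $\E[e^{\mathcal{E}(A)}\one\{A\in S\}]$ for $A\sim M(\x')$.

\subsection{The composition experiment}

The interaction is modeled by Alg.~\ref{alg:comp}. It has $I$ rounds, a budget $\eps_t,\delta_t\ge0$, and a bit $b$ that is hidden from the adversary $\mathcal{A}$. The adversary can stop early by choosing constant mechanisms, which cost nothing.

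\begin{algorithm}[ht]
\caption{The ODP composition experiment of \cite{hbbw22}, with inputs $\mathcal{A},\eps_t,\delta_t,b$}
\label{alg:comp}
\begin{algorithmic}[1]
\State Draw the coins $R$ of $\mathcal{A}$, and set $(\eps_r,\delta_r)\gets(\eps_t,\delta_t)$
\For{$i=1,\dots,I$}
\State Given $R,A^b_1,\dots,A^b_{i-1}$, the adversary picks neighboring databases $\x^{i,0},\x^{i,1}$
\Statex \hspace{3em} and a $(\mathcal{P}_i,\mathcal{E}_i,\delta_i)$-ODP mechanism $M_i$ with $\sup\mathcal{E}_i\le\eps_r$ and $\delta_i\le\delta_r$
\State Draw $A^b_i\sim M_i(\x^{i,b})$ and hand it to $\mathcal{A}$
\State $(\eps_r,\delta_r)\gets(\eps_r-\mathcal{E}_i(A^b_i),\ \delta_r-\delta_i)$
\EndFor
\State \Return the view $V^b=(R,A^b_1,\dots,A^b_I)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Hartmann et al.\ \cite{hbbw22}]
\label{thm:main}
In Alg.~\ref{alg:comp}, any adversary $\mathcal{A}$ and any set $\V$ of views satisfy
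\[
\Pr(V^0\in\V)\le e^{\eps_t}\Pr(V^1\in\V)+\delta_t .
\]
\end{theorem}

A \emph{history} $h=(r,a_1,\dots,a_i)$ consists of the coins and the first $i$ outputs. It is \emph{incomplete} if $i<I$. We write $V^b_i$ for the history after $i$ rounds, so that $V^b_0=R$ and $V^b_I=V^b$. A history determines the remaining budget $\eps_r(h)\ge0$. An incomplete history also determines the adversary's next choice, which does not depend on $b$. For this choice, let $A^b_h$ be the random output under bit $b$, let $\eps(h,a)$ be the cost of output $a$, and let $\delta(h)$ be the additive parameter. In this notation, Def.~\ref{def:odp} says that for every set $S$,
\begin{equation}
\label{eq:odp}
\Pr(A^0_h\in S)\le\delta(h)+\E\big[e^{\eps(h,A^1_h)}\,\one\{A^1_h\in S\}\big].
\end{equation}

\section{Composition via a random threshold}
\label{sec:proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Let $q(h)$ be the probability that the experiment, resumed from the history $h$ with $b=1$, ends in $\V$. Define the \emph{score}
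\[
w(h)=e^{\eps_r(h)}q(h).
\]
For incomplete $h$ we have $q(h)=\E[q(h,A^1_h)]$ and $\eps_r(h)=\eps(h,a)+\eps_r(h,a)$ for all $a$. Hence
\begin{equation}
\label{eq:score}
w(h)=\E\big[e^{\eps(h,A^1_h)}\,w(h,A^1_h)\big].
\end{equation}

Let $U$ be uniform on $[0,1)$ and independent of everything else, so that $\Pr(U<z)=\min\{1,z\}$ for $z\ge0$. Apply \eqref{eq:odp} to the set $S=\{a: u<w(h,a)\}$ and average over $u\in[0,1)$:
\[
\Pr\big(U<w(h,A^0_h)\big)
\le\delta(h)+\E\big[e^{\eps(h,A^1_h)}\min\{1,w(h,A^1_h)\}\big]
\overset{\eqref{eq:score}}{\le}\delta(h)+w(h).
\]
The left side is at most $1$, so we may replace $w(h)$ on the right by $\min\{1,w(h)\}$. That is,
\begin{equation}
\label{eq:step}
\Pr\big(U<w(h,A^0_h)\big)\le\Pr\big(U<w(h)\big)+\delta(h).
\end{equation}

Now average \eqref{eq:step} over $h\sim V^0_{i-1}$, so that $(h,A^0_h)\sim V^0_i$, and sum over $i=1,\dots,I$. The sum telescopes to
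\begin{equation}
\label{eq:sum}
\Pr\big(U<w(V^0)\big)\le\Pr\big(U<w(R)\big)+\E\Big[\sum_{i=1}^I\delta(V^0_{i-1})\Big].
\end{equation}
The left side is at least $\Pr(V^0\in\V)$, because $w(v)=e^{\eps_r(v)}\ge1$ for $v\in\V$. On the right, the first term is at most $\E[w(R)]=e^{\eps_t}\Pr(V^1\in\V)$, and the second is at most $\delta_t$ because the budget is never overdrawn.
\end{proof}

Note that $q(h)$ is defined by running the remaining rounds, not by conditioning on $h$. It is therefore meaningful also for histories that can occur only under $b=0$.

\subsection{Comparison with earlier proofs}

\xhdr{The original proof}
Hartmann et al.\ \cite[Appendix~B]{hbbw22} fix the adversary's coins and induct on the number of rounds, passing to a residual adversary with residual budgets for each first output. The induction step is a separate lemma about two mechanisms. Its proof builds a signed measure from the ODP inequality, takes the Hahn decomposition, slices the event along the partition, carries two error terms through an integral estimate on each slice, and adds the slices back up. Of this machinery, only the cap at $1$ inside the integral estimate remains in our proof.

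\xhdr{Proofs via truncated functions}
Sato's argument \cite{sato16} treats two steps with fixed parameters. It truncates the continuation probabilities under both databases, compares them using the privacy of the second step, and then invokes a characterization of DP by functions, whose proof is omitted there. One could reach Thm.~\ref{thm:main} by proving a weighted form of that characterization and inserting the result into the induction of Hartmann et al. We have not seen this written down, but it is the nearest competitor. Our proof saves on it because \eqref{eq:step} uses the privacy of the current round only. There is no privacy claim about the rest of the interaction to formulate and maintain. As a result, neither the continuation probability under $b=0$ nor the remaining $\delta$-budget ever appears.

\xhdr{Proofs via densities}
For discrete outputs one can also adapt the second family of proofs from Sec.~\ref{sec:related}. If $p^0,p^1$ are the mass functions in a round, one forms $\min\{p^0(a),e^{\eps(h,a)}p^1(a)\}$, multiplies these sub-probabilities over the rounds, bounds the missing mass, and compares the product with the laws of both views. For general outputs this route additionally needs densities that are jointly measurable in the history and the output, or some way around them; see \cite{sato26} for a workaround in the R\'enyi setting. Our proof constructs no auxiliary measure and reads the same on every output space.

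\section{Dropping partitions and budgets}
\label{sec:general}

We derived \eqref{eq:sum} from \eqref{eq:odp} and \eqref{eq:score} alone. Inequality \eqref{eq:odp} makes sense without a partition; for discrete outputs it is the form of approximate ex-post DP used by Ghazi et al.\ \cite[Def.~5]{gkk25}. This gives the following statement.

\begin{theorem}
\label{thm:general}
Remove the budget constraints from Alg.~\ref{alg:comp}, and require only that the adversary's choices satisfy \eqref{eq:odp} for some measurable functions $\eps(h,a)\in\mathbb{R}$ and $\delta(h)\ge0$. Then, for any set $\V$ of views,
\[
\Pr(V^0\in\V)\le\E\Big[e^{\sum_{i=1}^I\eps(V^1_{i-1},A^1_i)}\,\one\{V^1\in\V\}\Big]+\E\Big[\sum_{i=1}^I\delta(V^0_{i-1})\Big].
\]
\end{theorem}
\begin{proof}
Set $w(v)=\one\{v\in\V\}$ on complete views, and use \eqref{eq:score} to define $w(h)\in[0,\infty]$ on shorter histories. Then \eqref{eq:step} and \eqref{eq:sum} follow as before. The left side of \eqref{eq:sum} equals $\Pr(V^0\in\V)$. Moreover, $\Pr(U<w(R))\le\E[w(R)]$, and unrolling \eqref{eq:score} shows that $\E[w(R)]$ is the first term of the claimed bound.
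\end{proof}

\xhdr{Application}
Hartmann et al.\ warn that the $\delta$-charge, unlike the $\eps$-charge, cannot simply be made to depend on the cell of the output. The following example illustrates this and attains equality in Thm.~\ref{thm:general}. Fix distinct neighboring databases $\x^0,\x^1$ and $\gamma\in(0,1)$. Let $M(\x)$ return the bit $\one\{\x=\x^1\}$ with probability $\gamma$, and $\bot$ otherwise. This mechanism is $(0,\gamma)$-DP. The adversary invokes it on $\x^0,\x^1$ until a bit appears, and then stops. If $\V$ is the set of views in which $M$ has returned $0$, then $\Pr(V^1\in\V)=0$ and
\[
\Pr(V^0\in\V)=\sum_{i=1}^I\gamma(1-\gamma)^{i-1}=\E\Big[\sum_{i=1}^I\delta(V^0_{i-1})\Big].
\]
Since $\bot$ is equally likely on all databases, one might want to charge $\gamma$ only when a bit appears. The total charge would then be at most $\gamma$, although $\Pr(V^0\in\V)$ tends to $1$ as $I$ grows.

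\section{Conclusions}
\label{sec:conclusions}

We proved the ODP composition theorem by applying the definition of ODP to the level sets of one score and summing over the rounds. With constant costs, the same lines prove simple composition for $(\eps,\delta)$-DP, including the case of adaptively chosen parameters. Hartmann et al.\ verified their proof in Lean. We have not mechanized ours, and it would be interesting to see how much it shortens that development.

\appendix

\section{Measurability}
\label{sec:meas}

We use the usual conventions under which Alg.~\ref{alg:comp} defines a random view. The histories with $i$ outputs form a measurable space $H_i$. Appending an output to a fixed history and deleting the last output are measurable maps, as is the case for product spaces. The law of $(h,A^b_h)$ is a Markov kernel $K^b_i(h,\cdot)$ from $H_{i-1}$ to $H_i$. The functions $\eps$ and $\delta$ and the set $\V\subseteq H_I$ are measurable.

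The function $q$ equals $\one_{\V}$ on $H_I$, and for $h\in H_{i-1}$ it is given by
\[
q(h)=\int_{H_i}q(h')\,K^1_i(h,dh').
\]
Integrating a non-negative measurable function against a kernel yields a measurable function, so $q$ is measurable on every $H_i$. So is $\eps_r$, being $\eps_t$ minus a finite sum of costs, and hence so is $w$. The same fact about kernels covers the recursively defined score in Thm.~\ref{thm:general}.

Consequently, for each fixed $h$, the set $\{(u,a):u<w(h,a)\}$ and its sections $S$ are measurable, and the average over $u$ in Sec.~\ref{sec:proof} is justified by Tonelli's theorem. Finally, \eqref{eq:step} reads
\[
\int_{H_i}\min\{1,w(h')\}\,K^0_i(h,dh')\le\min\{1,w(h)\}+\delta(h).
\]
This holds for every $h\in H_{i-1}$ and both sides are measurable in $h$, so it may be integrated against the law of $V^0_{i-1}$. None of the spaces needs to be standard Borel or countably generated.

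\end{document}
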